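# The Price of Unchangeability in Self-Grouping Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-grouping conformal prediction uses one calibration set twice: to partition the predictor space, and to calibrate each group. Kim, O'Hagan and Ročková justify this reuse through *unchangeability*, meaning that one more observation alters the partition with probability at most $\delta$. We ask how much local adaptivity such a partition can have. We determine the minimax mean squared error of conditional coverage over Besov-type classes, for every $\delta$ and up to constant factors. For score distributions of bounded variation it is $(n^3\delta)^{-1/4}$ when $n^{-1}\le\delta\le n^{-1/3}$. This rate connects the fixed-grid rate $n^{-1/2}$ with the spatially adaptive rate $n^{-2/3}$. The lower bound covers randomized rules with groups of arbitrary shape. The upper bound is attained by a new dyadic tree that places a budget on its splits and is unchangeable under every distribution. We also show that adapting to unknown global smoothness has a separate, much smaller price.

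## 1 Introduction

Users of black-box predictive systems often have nothing but a labeled calibration set with which to assess them. Conformal prediction (Vovk et al., 2005) turns this set into prediction sets with marginal coverage. Coverage conditional on the covariates cannot be achieved nontrivially without assumptions (Barber et al., 2021), so it is common to calibrate separately within groups. When good groups are unknown, they can be learned from the conformity scores (Kiyani et al., 2024; Cabezas et al., 2025).

The Conformal Tree of Kim, O'Hagan and Ročková (2024) learns the groups and calibrates them on the same observations. Its coverage analysis rests on the partition being unlikely to change when the test point joins the sample. The method thus asks the partition to respond to local features of the score distribution, while almost never responding to a single observation. The thresholds inside the groups are free to move. To our knowledge, the extent to which these demands conflict has not been studied.

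Each demand has its own literature. Nonlinear estimators outperform linear ones on spatially inhomogeneous classes (Donoho and Johnstone, 1998), and trees can achieve such spatial adaptation (Donoho, 1997; Ročková and Rousseau, 2024; Xu, Ghosh and Tan, 2026; Xu, Cai and Tan, 2026). These results impose no stability constraint. Hara and Yoshida (2023) construct randomized trees that have low average sensitivity to deletions and accuracy close to that of an optimal tree.

The closest minimax theory is that of Chakraborty, Luo and Barber (2026), who constrain how far an *estimate* moves when an observation is replaced. For pointwise regression under average-case stability, they find an abrupt transition from the trivial rate to the unconstrained rate, up to logarithms. Their lower bounds use the fact that a stable estimate cannot follow a moving target. That argument is unavailable here, because only the partition is constrained. A fixed grid, for instance, is perfectly unchangeable and still consistent.

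We find the entire trade-off, with no logarithmic gaps. Write $\varepsilon_n^2$ for the unconstrained minimax risk. On inhomogeneous classes, a $\delta$-unchangeable rule can attain this risk if and only if $\delta\gtrsim\varepsilon_n$. Below this level the risk deteriorates as a power of $\delta$ until it reaches that of a fixed grid. Adaptation to global smoothness breaks down only at the smaller level $1/(n\varepsilon_n)$. The main step in the lower bound shows that an accurate unchangeable rule must use large groups, whatever their shape. A large group cannot follow a small local perturbation unless the partition changes.

Section 2 states the problem and describes the tree. Section 3 contains the main results, and Section 4 works out the case of bounded variation. Section 5 concludes, and the proofs are in the Appendix.

**Notations.** The black-box model and the conformity score $S(x,y)$ are fixed. The pairs $(X_i,S_i)$, $i\le n+1$, with $S_i=S(X_i,Y_i)$, are i.i.d. from a law $P$ on $[0,1)^d\times\mathbb R$. We write $\mathcal D_{1:j}$ for the first $j$ pairs and $(X,S)$ for the test pair $(X_{n+1},S_{n+1})$. The target coverage is $\beta=1-\alpha\in(0,1)$. The distribution functions of $S$ given $X=x$ and given $X\in A$ are $F_x$ and $F_A$, and $\|\cdot\|$ is the supremum norm. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha$ and on the class parameters $\sigma,p,\Lambda$ of Section 3. In statements about rates, $n$ is sufficiently large in terms of these parameters.

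## 2 Budgeted Conformal Tree

### 2.1 Unchangeable Self-grouping

A *grouping rule* maps a dataset $\mathcal D$ of size $n$ or $n+1$ and an independent random seed to a finite partition $\mathfrak X(\mathcal D)$ of $[0,1)^d$. It must be measurable and symmetric in the observations.

**Definition 2.1.** A grouping rule is *$\delta$-unchangeable* if, for every $P$ and with the same seed in both fits,
$$\mathbb P\{\mathfrak X(\mathcal D_{1:n})\ne\mathfrak X(\mathcal D_{1:n+1})\}\le\delta .$$

Suppose that the group of $\mathfrak X(\mathcal D_{1:n})$ containing $x$ holds $N$ calibration points. Let $\hat q(x)$ be the $r(N)$-th smallest of their scores, where $r(N)\in\{0,\dots,N+1\}$ and the two extreme ranks stand for $-\infty$ and $+\infty$. The prediction set is $\{y:S(x,y)\le\hat q(x)\}$. Our procedures use the *conformal ranks* $r(N)=\lceil\beta(N+1)\rceil$. Our lower bounds allow any function $r$.

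The coverage at $x$, given the calibration data and the seed, is $F_x(\hat q(x))$. Following Kiyani et al. (2024), we measure local accuracy by
$$R(P)=\mathbb E\big[\{F_X(\hat q(X))-\beta\}^2\big].$$

### 2.2 Trees with a Split Budget

Halving the coordinates in cyclic order $j$ times produces a collection $\mathcal I_j$ of $2^j$ *cells of level $j$*. A cell $I$ has children $I'$ and $I''$. Put $m_j=n2^{-j}$ and $J=\lfloor\log_2n\rfloor$. Here $n$ acts as a tuning constant and is the same for both sample sizes.

Let $N_I$ be the number of observations in $I$, and let $\hat F_I$ be the empirical distribution function of their scores. Our split criterion is the weighted Kolmogorov–Smirnov statistic
$$Z_I=\sqrt{m_j}\,w_I\,\|\hat F_{I'}-\hat F_{I''}\|,\qquad w_I=\frac{N_{I'}N_{I''}}{\max(N_I,m_j)^2},\qquad I\in\mathcal I_j,\ j\le J,$$
with $Z_I=0$ if a child is empty.

Every split is a decision that a new observation could reverse. We therefore raise the threshold for splitting above the noise level and limit the number of local splits. For absolute constants $C_0,C_1\ge1$ chosen in the proofs, set
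$$\delta_0=\frac{\delta}{C_0},\qquad z_k=\Big(\frac{2^k}{n\delta_0^2}\Big)^{1/6},\qquad B_k=\frac{C_12^k}{z_k^2},\qquad k_0=\big\lceil|\log_2(n\delta_0^2)|\big\rceil .$$
A level $k$ is *admissible* if $1\le z_k^2\le2^k$. The level $k_0$ is admissible, and so is every level finer than an admissible one.

> **Algorithm 1: Budgeted Conformal Tree**
>
> **Require:** the data, the tolerance $\delta$, and a seed consisting of independent variables $U,U'\sim\mathrm{Unif}[0,1]$ and $E_I\sim\mathrm{Exp}(1)$, one for each cell of level at most $J$.
>
> 1. Compute $Q_j=2^{-j}\sum_{I\in\mathcal I_j}\min(Z_I,z_j)^2$. Let $k_1$ be the smallest $k\ge k_0$ such that $Q_j\le C_1(1+U')$ for all $k\le j\le J$.
> 2. For each $k\ge k_1$, let $\mathcal F_k$ consist of the cells $I\in\mathcal I_j$, $k\le j\le J$, with
> $$Z_I+E_I>t_{k,j}:=(1+U)z_k+(j-k).$$
> Give each such cell the weight $2^{-(j-k)/2}$, and let $W_k$ be the total weight.
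> 3. Let $\hat k$ be the smallest $k\ge k_1$ with $W_k\le B_k$. Split all cells of level less than $\hat k$, all cells in $\mathcal F_{\hat k}$, and all their ancestors.
> 4. Calibrate each leaf with the conformal ranks.

The *tuned version* of the algorithm replaces Step 1 by a prescribed admissible level $k_1$.

**Remark 1.** Several ingredients are borrowed. Shared random thresholds are standard in replicable learning (Impagliazzo et al., 2022). The cap on noisy threshold crossings is modeled on the sparse vector technique (Dwork and Roth, 2014). Keeping the ancestors of large coefficients is tree approximation (Cohen et al., 2001), and thresholds that grow with depth appear in Delyon and Juditsky (1996).

## 3 Theoretical Guarantees and Limits

We begin with the properties that need no assumptions on $P$.

**Lemma 1.** *Consider either version of Algorithm 1. For every dataset $\mathcal D$ of size $n+1$, with $\mathcal D^{-i}$ obtained by deleting its $i$-th point,*
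$$\frac1{n+1}\sum_{i=1}^{n+1}\mathbb P\{\mathfrak X(\mathcal D^{-i})\neq\mathfrak X(\mathcal D)\}\le\delta .$$
*In particular, the rule is $\delta$-unchangeable.*

*Proof.* See Section A.2.

Coverage follows from the idea of Kim et al. (2024), which we record in the following form.

**Theorem 3.1.** *Use any $\delta$-unchangeable rule with the conformal ranks. For every $P$ and every event $\mathcal E$ determined by the partition and the group containing $X$,*
$$\mathbb P\{S>\hat q(X),\ \mathcal E\}\le\alpha\,\mathbb P(\mathcal E)+\delta .$$
*In particular, the marginal coverage is at least $1-\alpha-\delta$.*

*Proof.* See Section A.3.

To discuss accuracy, we use a Haar–Besov condition on the map $x\mapsto F_x$.

**Definition 3.1.** Fix $\Lambda\ge1$, $1\le p\le2$ and $\sigma>1/p-1/2$. The class $\mathcal P(\sigma,p)$ contains the laws for which $X$ has a density between $1/\Lambda$ and $\Lambda$, every $F_x$ is continuous, and the distances $\Delta_I=\|F_{I'}-F_{I''}\|$ satisfy
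$$\Big(2^{-j}\sum_{I\in\mathcal I_j}\Delta_I^p\Big)^{1/p}\le\Lambda2^{-\sigma j}\qquad\text{for all }j\ge0 .$$

If $x\mapsto F_x$ is $s$-Hölder, the last condition holds with $\sigma=s/d$, $p=2$ and a suitable $\Lambda$. Classes with $p<2$ allow the roughness to concentrate in a few places. Define
$$\varepsilon_n=n^{-\frac{\sigma}{2\sigma+1}},\qquad \rho_{\rm fix}=n^{-\frac{\gamma}{\gamma+1}},\qquad \rho_\delta=\big(n^{3\sigma p}\delta^{2-p}\big)^{-1/a},$$
where $\gamma=\max(\sigma p,\,2\sigma+1-2/p)$ and $a=3\sigma p+2p-1$. Our main result is the following.

**Theorem 3.2.** *Uniformly over $0<\delta\le1$,*
$$\inf\ \sup_{P\in\mathcal P(\sigma,p)}R(P)\ \asymp\ \rho(\delta):=\min\big\{\rho_{\rm fix},\ \max(\rho_\delta,\varepsilon_n^2)\big\},$$
*where the infimum is over all $\delta$-unchangeable grouping rules and all rank functions. The rate is attained by a fixed grid or by the tuned version of Algorithm 1.*

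*Proof.* See Section A.5.

We have $\rho_\delta=\varepsilon_n^2$ at $\delta=\varepsilon_n$. For $p<2$, the rate $\rho_{\rm fix}$ is polynomially slower than $\varepsilon_n^2$, so the unconstrained rate is attainable exactly when $\delta\gtrsim\varepsilon_n$.

For $p=2$, a fixed grid is optimal if its resolution is chosen using $\sigma$. The next theorem concerns the case where the smoothness is unknown.

**Theorem 3.3.** *(i) Algorithm 1, which does not use $(\sigma,p,\Lambda)$, satisfies on every class*
$$\sup_{P\in\mathcal P(\sigma,p)}R(P)\lesssim\rho(\delta)+\delta^2+(n\delta)^{-2}.$$
*It therefore attains the rate of Theorem 3.2 whenever $1/(n\varepsilon_n)\le\delta\le\varepsilon_n$.*

*(ii) Let $P_0$ be the uniform law on $[0,1)^d\times[0,1]$ and let $\delta\le n^{-1/2}$. Every $\delta$-unchangeable rule, with any rank function, satisfies*
$$\sup_{P\in\mathcal P(\sigma,p)}R(P)\gtrsim\min\big\{(1+nR(P_0))^{-2\sigma},\ (n\delta)^{-2}\big\}.$$

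*Proof.* See Section A.6.

The choice $\delta=n^{-1/2}$ lies in the range of part (i) for all classes at once. Part (ii) explains the lower end of that range. If a rule attains the unconstrained rate for some smoothness $\sigma'>\sigma$, then $nR(P_0)\lesssim n^{1/(2\sigma'+1)}$, and the first term of the minimum is much larger than $\varepsilon_n^2$. Such a rule cannot also attain $\varepsilon_n^2$ on $\mathcal P(\sigma,2)$ when $\delta=o(1/(n\varepsilon_n))$.

**Remark 2.** We do not use the bound $2/m+\exp\{-((n+1)/K_{\max}-m)\}$ in Lemma 1 of Kim et al. (2024), where $m$ is the minimum leaf size and $K_{\max}$ is the maximum number of leaves. It underestimates the effect of the leaf size constraint. Take $n+1=4m$ and $K_{\max}=2$. Let $(X,S)$ equal $(1/4,1)$ with probability $1/4$ and $(3/4,0)$ otherwise. Their tree splits exactly when both halves contain at least $m$ points. It therefore changes with probability at least $\frac14\mathbb P\{\mathrm{Bin}(4m,1/4)=m\}\sim(24\pi m)^{-1/2}$, which exceeds $2/m+e^{-m}$ for large $m$.

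## 4 Scores of Bounded Variation

Let $d=1$ and let $X$ be uniform. Suppose that each $F_x$ is continuous and that $x\mapsto F_x$ has total variation at most one in the norm $\|\cdot\|$. These laws belong to $\mathcal P(1,1)$, and they include all the laws used in our lower bound for that class. Theorem 3.2 gives three regimes.

| Tolerance | Minimax risk | Interpretation |
|---|---|---|
| $\delta\le n^{-1}$ | $n^{-1/2}$ | No rule improves on the rate of a fixed grid. |
| $n^{-1}\le\delta\le n^{-1/3}$ | $(n^3\delta)^{-1/4}$ | Only the larger jumps can be located. |
| $\delta\ge n^{-1/3}$ | $n^{-2/3}$ | Unchangeability does not affect the rate. |

A heuristic calculation explains the middle exponent. Locating a jump of height $h$ contributes about $1/(nh)$ to the probability of a change, and there can be $1/h$ such jumps. We can therefore afford to locate jumps down to height $h=(n\delta)^{-1/2}$. On a grid of $K$ cells, the remaining jumps contribute squared bias $h/K$, and calibration contributes variance $K/n$. Balancing the two gives $\sqrt{h/n}=(n^3\delta)^{-1/4}$.

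**Remark 3.** It matters that the added observation is random. Suppose instead that the probability of a change must be at most $\delta$ for *every* dataset and *every* added point, in the spirit of differential privacy. The risk is then at least of order $\min\{n^{-1/2},(n\delta)^{-1}\}$ (Section A.5). At $\delta=n^{-1/2}$, such a rule has no better rate than a fixed grid, whereas Algorithm 1 attains $n^{-5/8}$.

## 5 Concluding Remarks

Unchangeability and spatial adaptivity are compatible precisely when the tolerated probability of a change is at least of the order of the optimal root mean squared coverage error. This is a statement about unchangeability. Other routes to coverage, such as learning the groups on held-out data, need not be subject to it.

Our constants are not optimized, and we have not assessed Algorithm 1 numerically. The algorithm also cycles through the coordinates. The price of selecting a few relevant covariates among many is not addressed here.

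## Appendix A: Proofs of Theorems

We use two standard inequalities. The DKW inequality (Massart, 1990) states that $\mathbb P\{\sqrt N\|\hat F-F\|>t\}\le2e^{-2t^2}$ for an i.i.d. sample of size $N$. The Marcinkiewicz–Zygmund inequality implies that $\|\sum_{i\le N}Y_i\|_q\le C_q\sqrt N\max_i\|Y_i\|_q$ for independent centered variables and $q\ge2$.

### A.1 Technical Lemmata

Fix a $\delta$-unchangeable rule and a rank function. Let $L$ be the group containing $X$, and let $N$ be the number of calibration points in $L$.

Any statistic of $\mathcal D_{1:n+1}$ and a partition can be evaluated with either $\mathfrak X(\mathcal D_{1:n})$ or $\mathfrak X(\mathcal D_{1:n+1})$. We write $\mathbb E,\mathbb P$ in the first case and $\mathbb E^+,\mathbb P^+$ in the second. For a group of probability zero, let $F_L$ be the marginal distribution function of $S$. Two facts are used repeatedly.

* **Transfer.** If a statistic takes values in an interval of length $w$, its two expectations differ by at most $w\delta$.
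* **Symmetry.** Under $\mathbb P^+$, given the seed, the unordered sample and $L$, the test point is uniform among the $N+1$ points in $L$.

In the next two lemmata every $F_x$ is continuous, and $\psi=\sqrt{R(P)}+\delta$. The first says that an accurate unchangeable rule rarely uses small groups.

**Lemma 2.** *For every $M>0$, we have $\mathbb P\{N+1\le M\}\le27\psi\sqrt M/(\alpha\beta)$.*

*Proof.* We may assume $M\ge1$. Define
$$\kappa=\mathbb I\{S\le\hat q(X)\},\qquad\chi=\mathbb I\{F_L(S)\le\beta\},\qquad\nu=\frac1{N+1},\qquad\bar r=\nu\,r(N).$$
Let $T$ be the fraction of the $N+1$ points in $L$ that satisfy $F_L(S_i)\le\beta$.

Under $\mathbb P$, condition on $\mathcal D_{1:n}$, the seed and $L$. The indicators $\kappa$ and $\chi$ then describe nested events with probabilities $F_L(\hat q(X))$ and $\beta$. Jensen's inequality gives
$$\mathbb P\{\kappa\ne\chi\}=\mathbb E|F_L(\hat q(X))-\beta|\le\sqrt{R(P)}.$$
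By symmetry and transfer,
$$\mathbb E^+|T-\bar r|=\mathbb P^+\{\kappa\ne\chi\}\le\psi,\qquad \mathbb E^+|\bar r-\beta|=\mathbb E^+[(\kappa-\beta)\operatorname{sgn}(\bar r-\beta)]\le2\psi .$$
Hence $\mathbb E^+|T-\beta|\le3\psi$.

We now use a version of Stein's identity for the binomial law. Put $\tau=\beta/\sqrt M$, and let $g(t)$ be $t-\beta$ clipped to $[-\tau,\tau]$. Consider the statistic $(\chi-\beta)\,g(T-\nu\chi)$. It has mean zero under $\mathbb P$, because $T-\nu\chi$ depends only on $L$ and the calibration data. By symmetry, its mean under $\mathbb P^+$ is
$$\mathbb E^+[\alpha Tg(T-\nu)-\beta(1-T)g(T)]=\mathbb E^+\big[(T-\beta)g(T)-\alpha T\{g(T)-g(T-\nu)\}\big].$$
Transfer therefore yields
$$\alpha\,\mathbb E^+\big[T\{g(T)-g(T-\nu)\}\big]\le3\tau\psi+2\tau\delta\le5\tau\psi .$$

The variable inside this expectation is nonnegative. On the event $\{|T-\beta|\le\tau/2,\ N+1\le M\}$, it is at least $(\beta/2)\min(\nu,\tau/2)\ge\beta^2/(4M)$. This event thus has $\mathbb P^+$-probability at most $20\psi\sqrt M/(\alpha\beta)$. Markov's inequality gives $\mathbb P^+\{|T-\beta|>\tau/2\}\le6\psi\sqrt M/\beta$. A final transfer adds $\delta\le\psi\sqrt M$. ∎

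The second lemma says that altering a few scores has little effect unless the partition changes.

**Lemma 3.** *Let $\mathcal D'$ be a random dataset obtained by altering some scores in $\mathcal D_{1:n}$, and let $\hat q'$ be its threshold function under the same seed. Let $X^*$ be a random point whose law, given $\mathcal D_{1:n}$ and the seed, has density at most $2$ with respect to $P_X$. Suppose that its group in $\mathfrak X(\mathcal D_{1:n})$ contains $N$ calibration points, of which $N^*$ were altered. For all $u,v,w>0$,*
$$\begin{aligned}\mathbb P\{F_{X^*}(\hat q'(X^*))>\beta+v\}\le{}&\mathbb P\{\mathfrak X(\mathcal D')\ne\mathfrak X(\mathcal D_{1:n})\}+\mathbb P\{N^*>w+u(N+1)\}\\&+\frac{54\psi}{\alpha\beta}\sqrt{\frac wu}+\frac{4u+2\psi}v .\end{aligned}$$

*Proof.* Let $\tilde q$ be the threshold function of $\mathcal D_{1:n}$ with ranks $r(N)+\lfloor2u(N+1)\rfloor$, truncated at $N+1$. Symmetry and transfer give $\mathbb P\{\hat q(X)<S\le\tilde q(X)\}\le2u+\delta$. Hence $\mathbb E(F_X(\tilde q(X))-\beta)_+\le2u+\psi$. By Markov's inequality and the density assumption, the last term in the statement bounds $\mathbb P\{F_{X^*}(\tilde q(X^*))>\beta+v\}$.

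By Lemma 2, the third term bounds the probability that the group of $X^*$ has $N+1\le w/u$. Outside this event and the two events on the right side of the statement, the partitions agree and $N^*\le2u(N+1)$. Altering $N^*$ scores raises an order statistic by at most $N^*$ positions, so $\hat q'(X^*)\le\tilde q(X^*)$. ∎

We next describe the laws used in the lower bounds. Let $\theta$ take values in $[0,1/2]$ and be constant on each of the $K=2^k$ cells of level $k$. Under $P_\theta$, the covariate is uniform and
$$F^\theta_x(s)=s-\theta(x)s(1-s),\qquad0\le s\le1 .$$
The density of $P_\theta$ lies in $[1/2,3/2]$. At levels $j\ge k$ we have $\Delta_I=0$. At coarser levels, $\Delta_I$ is at most half the average of $\theta$ over $I$. By Jensen's inequality,
$$\|\theta\|_{L^p}\le K^{-\sigma}\quad\Longrightarrow\quad P_\theta\in\mathcal P(\sigma,p).\tag{A.1}$$
For $d=\sigma=p=1$, the same condition makes the total variation of $x\mapsto F_x^\theta$ at most $1/2$.

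Let $F^0$ be the uniform distribution function. Since $F_x^\theta(\beta)=\beta-\alpha\beta\theta(x)$ and the density is at most $3/2$,
$$\theta(x)\ge h/2,\quad F^0(q)\le\beta+\alpha\beta h/8\quad\Longrightarrow\quad F^\theta_x(q)\le\beta-\alpha\beta h/4.\tag{A.2}$$

We couple these laws using independent uniform variables $X_i,S_i^0,\tilde S_i,V_i$. Put $S_i^1=\max(S_i^0,\tilde S_i)$. The dataset $\mathcal D^\theta$ assigns to $X_i$ the score $S_i^1$ if $V_i\le\theta(X_i)$, and the score $S_i^0$ otherwise. It is an i.i.d. sample of size $n$ from $P_\theta$.

Let $\varphi(\theta,A)$ be the probability that $X_1\in A$ and that switching the first score from $S_1^0$ to $S_1^1$ changes the partition, when the other points are those of $\mathcal D^\theta$. The next lemma is an inequality of Margulis–Russo type.

**Lemma 4.** *The measure $\varphi(\theta,\cdot)$ has total mass at most $12\delta$. If $\theta$ vanishes on a union $A$ of level-$k$ cells and $h\le1/2$, then*
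$$\mathbb P\{t\mapsto\mathfrak X(\mathcal D^{\theta+t\mathbb I_A})\text{ is not constant on }[0,h]\}\le n\int_0^h\varphi(\theta+t\mathbb I_A,A)\,dt .$$

*Proof.* Replacing the first point of a $P_\theta$-sample by an independent copy changes the partition with probability at most $2\delta$, as we see by comparing both samples with their union. The laws of $(X_1,S_1^0)$ and $(X_1,S_1^1)$ have densities at most $2$ and $4$ with respect to $P_\theta$. Comparing each with a common independent copy bounds the total mass by $(2+4)2\delta$.

For the second claim, the dataset changes only at times $t=V_i$ with $X_i\in A$. Take a union bound over $i$ and condition on $V_i$. ∎

### A.2 Proof of Lemma 1

Unless stated otherwise, quantities refer to the full dataset $\mathcal D$. Constants in this proof depend only on $C_1$.

**Sensitivity.** Fix $I\in\mathcal I_j$ and put $M=\max(N_I,m_j)$. Then $Z_I=\sqrt{m_j}\,G/M^2$, where
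$$G=\sup_s\Big|\sum_{X_i\in I',\,X_{i'}\in I''}\big(\mathbb I\{S_i\le s\}-\mathbb I\{S_{i'}\le s\}\big)\Big| .$$
Deleting a point of $I$ gives values $\tilde G,\tilde M$ with $|G-\tilde G|\le M$, $\tilde G\le\tilde M^2/4$ and $M-1\le\tilde M\le M$. Hence $Z_I$ changes by at most $\lambda_I=3\sqrt{m_j}/(2M)$, and
$$\lambda_I\le\tfrac32,\qquad N_I\lambda_I\le\tfrac32\sqrt{m_j}.\tag{A.3}$$

**Step 1 of the algorithm.** A deletion changes $\sqrt{Q_j}$ by at most $3/2$. It can therefore affect the comparison at level $j$ only if $Q_j\lesssim1$. In that case the absolute changes in $Q_j$, summed over all deletions, are at most
$$2^{-j}\sum_{I\in\mathcal I_j}N_I\lambda_I\{2\min(Z_I,z_j)+\tfrac32\}\le\tfrac32\sqrt{m_j}\,\big(2\sqrt{Q_j}+\tfrac32\big)\lesssim\sqrt{m_j}.$$
Since $U'$ is uniform, the expected number of deletions that change $k_1$ is at most of order $\sum_{j\ge k_0}\sqrt{m_j}\lesssim n\delta_0$.

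**Steps 2 and 3.** Condition on $U'$, and consider a deletion that preserves $k_1$ but changes the tree. Let $k$ be the smaller of the two stopping levels. The two versions of $\mathcal F_k$ must differ, for otherwise both runs would stop at $k$ with the same tree. They differ only in cells containing the deleted point, and these have total weight less than $4$. For one such cell $I\in\mathcal I_j$, the event
$$\mathcal A_{k,I}=\{|Z_I+E_I-t_{k,j}|\le\lambda_I,\ \ W_k\le B_k+4,\ \ k\le\hat k\}$$
must therefore occur. It suffices to bound $\sum_{k\ge k_1}\sum_IN_I\,\mathbb P(\mathcal A_{k,I})$.

On $\mathcal A_{k,I}$, increase $E_I$ by $2$. This puts $I$ in $\mathcal F_k$ and raises $W_k$ by at most one. It lowers no total weight, so it preserves $k\le\hat k$. The form of the exponential density gives
$$\mathbb P(\mathcal A_{k,I})\le e^2\,\mathbb P\{|Z_I+E_I-2-t_{k,j}|\le\lambda_I,\ I\in\mathcal F_k,\ W_k\le B_k+5,\ k\le\hat k\}.\tag{A.4}$$

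Now condition on all the exponential variables. Call $u\in[0,1]$ *$k$-critical* if $W_k\le B_k+5$ and $k\le\hat k$ hold when $U=u$. The finite sets $\mathcal F_k$ are nested as $u$ varies, so their union over the $k$-critical values has weight at most $B_k+5$. Only cells in this union contribute to the right side of (A.4). For each of them, the first condition confines $U$ to an interval of length $2\lambda_I/z_k$. By (A.3), the contribution of level $k$ to the sum is at most
$$3e^2\frac{\sqrt{m_k}\,(B_k+5)}{z_k}\lesssim\frac{\sqrt{m_k}\,2^k}{z_k^3}=n\delta_0,$$
where we used $B_k\ge1$.

It remains to count the levels that have a critical value. Let $k$ be the smallest, and let $u$ be $k$-critical. We have $z_{k+36}=64z_k\ge2z_k+36$. For every value of $U$, the set $\mathcal F_{k+36}$ is therefore contained in the set $\mathcal F_k$ obtained at $u$. Consequently,
$$W_{k+36}\le2^{18}(B_k+5)\le2^{24}B_k=B_{k+36}.$$
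Thus $\hat k\le k+36$ for every $U$, and at most $37$ levels contribute.

The expected number of deletions that change the tree is therefore $O(n\delta_0)$. Choosing $C_0$ large proves the displayed bound. Unchangeability follows by exchangeability. ∎

### A.3 Proof of Theorem 3.1

The statistic $(\mathbb I\{S>\hat q(X)\}-\alpha)\mathbb I_{\mathcal E}$ takes values in an interval of length one. By symmetry, its $\mathbb P^+$-mean is nonpositive, even when there are ties. Transfer completes the proof. ∎

### A.4 A Risk Bound for Algorithm 1

**Lemma 5.** *Let $k$ be an admissible level with $K=2^k\ge\Lambda^2n\rho_{\delta_0}$. Use either the tuned version with $k_1=k$, or Algorithm 1 itself provided that $k\ge k_0$. Then $R(P)\lesssim K/n$ on $\mathcal P(\sigma,p)$.*

*Proof.* We may assume $k\le J$. Note that $K\ge n\max(\rho_{\delta_0},\delta_0^2)\ge n^{1/(2\sigma+1)}$.

Put $s_I=\sqrt{m_j}\Delta_I$ for $I\in\mathcal I_j$, and $\eta=\sigma p+p/2-1>0$. For $j\ge i\ge k$,
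$$\sum_{I\in\mathcal I_j}s_I^p\le\Lambda^pn^{p/2}2^{-\eta j}\le2^iz_i^{p-2}2^{-\eta(j-i)}.\tag{A.5}$$
Indeed, the ratio of the middle expression to the last is $\Lambda^p(n\rho_{\delta_0}/2^i)^{a/3}$, which is at most one because $2a\ge3p$.

Let $\xi_I=\sqrt{N_{I'}}\|\hat F_{I'}-F_{I'}\|+\sqrt{N_{I''}}\|\hat F_{I''}-F_{I''}\|$, where an empty child contributes zero. Since $\sqrt{m_j}\,w_I\le\min(N_{I'},N_{I''})^{1/2}$, we have
$$|Z_I-w_Is_I|\le\xi_I,\qquad w_I\le1/4.\tag{A.6}$$
Given the level-$(j+1)$ cell of each observation, the variables $\xi_I$, $I\in\mathcal I_j$, are independent. By DKW, their conditional tails are at most $4e^{-t^2/2}$. The conditional tails of $\xi_I+E_I$ are thus at most $Ce^{-t}$, with $C$ absolute.

**The stopping level.** A cell of $\mathcal F_k$ at level $k+l$ satisfies $s_I>z_k$ or $\xi_I+E_I>z_k/2+l$. By (A.5), cells of the first kind have total weight at most $4K/z_k^2$.

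The number of cells of the second kind at level $k+l$ is stochastically dominated by $\mathrm{Bin}(2^lK,\pi_l)$, where $\pi_l=\min(1,Ce^{-z_k/2-l})$. The weighted sum of these binomial means is at most an absolute constant times $K/z_k^2$. By the Marcinkiewicz–Zygmund and Minkowski inequalities, the positive part of the excess weight over this sum has $L^q$ norm at most
$$C_q\sum_{l\ge0}2^{-l/2}(2^lK)^{1/2}\pi_l^{1/q}\le C_q'\sqrt K/z_k^2 .$$
For a large absolute constant $C_1$, it follows that $\mathbb P\{W_k>B_k\}\le C_q''K^{-q/2}$.

For $k\le j\le J$, equations (A.5) with $i=j$ and (A.6) give
$$Q_j\le2^{1-j}\sum_{I\in\mathcal I_j}(z_j^{2-p}s_I^p+\xi_I^2)\le2+2^{1-j}\sum_{I\in\mathcal I_j}\xi_I^2 .$$
The same moment inequality gives $\mathbb P\{Q_j>C_1\}\le C_q2^{-jq/2}$ for a large absolute $C_1$. This fixes $C_1$. Taking $q=4\sigma+2$, we conclude that $\Omega=\{\hat k\le k\}$ has probability $1-O(1/n)$. The loss is bounded, so it suffices to work on $\Omega$.

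Let $L$ be the leaf containing $X$. We bound separately the two terms in
$$|F_X(\hat q(X))-\beta|\le\|F_X-F_L\|+|F_L(\hat q(X))-\beta|.\tag{A.7}$$

**Approximation error.** Let $I_j(X)$ be the level-$j$ cell containing $X$. Martingale convergence and the continuity of $F_X$ imply $\|F_{I_j(X)}-F_X\|\to0$ almost surely. Hence $\|F_X-F_L\|\le\sum_{j:I_j(X)\subseteq L}\Delta_{I_j(X)}$. Every cell in this sum has level at least $\hat k$ and lies outside $\mathcal F_{\hat k}$. Minkowski's inequality gives
$$\big(\mathbb E\,\mathbb I_\Omega\|F_X-F_L\|^2\big)^{1/2}\lesssim\sum_{j\ge0}\sqrt{b_j/n},\qquad b_j=\mathbb E\Big[\mathbb I_\Omega\,\mathbb I\{j\ge\hat k\}\sum_{I\in\mathcal I_j\setminus\mathcal F_{\hat k}}s_I^2\Big].\tag{A.8}$$

For $j\le J$, Chebyshev's inequality for the two child counts gives $\mathbb P\{w_I<c\}\lesssim1/m_j$ with $c=1/(36\Lambda^4)$. By (A.6) and $s_I\le\sqrt{m_j}$,
$$s_I\lesssim Z_I+\zeta_I,\qquad\zeta_I=\xi_I+\sqrt{m_j}\,\mathbb I\{w_I<c\},\qquad\mathbb E\zeta_I^2\lesssim1 .$$

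Suppose first that $\hat k\le j<k$, which cannot happen in the tuned version. Then $j\ge k_1$, so $Q_j\le2C_1$. A cell outside $\mathcal F_{\hat k}$ has $Z_I\le t_{\hat k,j}\lesssim z_j$, because $z_j=2^{(j-\hat k)/6}z_{\hat k}$ and $z_{\hat k}\ge1$. Thus $Z_I\lesssim\min(Z_I,z_j)$, and $b_j\lesssim2^j$.

Next suppose that $j=k+l\le J$ with $l\ge0$. On $\Omega$, a cell outside $\mathcal F_{\hat k}$ has $Z_I\lesssim z_k+l$, so $s_I^2\lesssim s_I^p(z_k+l+\zeta_I)^{2-p}$. By (A.5),
$$b_{k+l}\lesssim K(1+l)2^{-\eta l}.$$
This also holds for $k+l>J$, where $s_I<1$. The sum in (A.8) is therefore $O(\sqrt{K/n})$.

**Calibration error.** For any cell $I$, let $\hat q_I$ be its conformal threshold, and put $H_I=nP_X(I)\{F_I(\hat q_I)-\beta\}^2$. We claim that
$$\mathbb P\{H_I>t\}\le Ce^{-c't}$$
for absolute constants $C,c'>0$. The probability vanishes for $t\ge nP_X(I)$. For smaller $t$, Chernoff's bound gives $N_I\ge nP_X(I)/2$ except with probability $e^{-t/8}$. The claim then follows from DKW and the bound $|F_I(\hat q_I)-\beta|\le\|\hat F_I-F_I\|+2/N_I$.

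On $\Omega$, a cell of $\mathcal F_{\hat k}$ at level $k+l$ satisfies $s_I>1$ or $\xi_I+E_I>l$. By (A.5), the expected number of such cells is $O(K\vartheta^l)$, where $\vartheta=\max(2^{-\eta},2/e)<1$. For $l\ge1$, let $n_l$ be the number of leaves at level $k+l$. On $\Omega$, the parent of each of them contains a cell of $\mathcal F_{\hat k}$. Hence $\mathbb E\,\mathbb I_\Omega n_l\lesssim K\vartheta^l$, and
$$\mathbb E\,\mathbb I_\Omega\sum_{\text{leaves }L}H_L\le\sum_{j\le k}\sum_{I\in\mathcal I_j}\mathbb EH_I+\sum_{l\ge1}\Big\{\frac l{c'}\mathbb E\,\mathbb I_\Omega n_l+\sum_{I\in\mathcal I_{k+l}}\mathbb E\Big(H_I-\frac l{c'}\Big)_+\Big\}\lesssim K .$$
The second term of (A.7) therefore has mean square $O(K/n)$. ∎

### A.5 Proof of Theorem 3.2

**Upper bound.** At level $j$ we have $\Delta_I\le\min(1,\Lambda2^{j(1/p-\sigma)})$. It follows that $2^{-j}\sum_I\Delta_I^2\le\Lambda^22^{-\gamma j}$, that is,
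$$\mathcal P(\sigma,p)\subseteq\mathcal P(\gamma/2,2).\tag{A.9}$$
For a fixed grid of $K=2^k$ cells, decomposition (A.7), the telescoping sum after it and $\mathbb EH_I\lesssim1$ give risk $O(K^{-\gamma}+K/n)$. Taking $K\asymp n^{1/(1+\gamma)}$ attains $\rho_{\rm fix}$.

Replacing $\delta$ by $\min(\delta,\varepsilon_n)$ leaves $\rho(\delta)$ unchanged, so assume $\delta\le\varepsilon_n$. If $p=2$ or $\rho_{\delta_0}>\rho_{\rm fix}$, the fixed grid suffices.

Otherwise, put $K'=n\rho_{\delta_0}$ and $z=(K'/(n\delta_0^2))^{1/6}\ge1$. Since $n/K'\ge(K')^\gamma$,
$$z^{2-p}=(K')^{\sigma p}(n/K')^{-p/2}\le(K')^{1-p/2}.$$
Thus $z^2\le K'$, and every level with $2^k\ge K'$ is admissible. Apply Lemmata 1 and 5 to the tuned version, with the smallest $k$ such that $2^k\ge\Lambda^2K'$.

**The unconstrained lower bound.** Fix a rule and a rank function, and let $\bar R$ be the maximal risk over $\mathcal P(\sigma,p)$. We first apply Assouad's argument. Take $K\asymp n^{1/(2\sigma+1)}$ and $h=cK^{-\sigma}$, and let $\theta\in\{0,h\}$ on each of the $K$ cells. These laws satisfy (A.1).

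Two of these laws that differ on one cell have $\chi^2$-divergence $O(h^2/K)$. For small $c$, their $n$-fold products are within total variation distance $1/2$. On a cell where $\theta=h$, every threshold $q$ satisfies
$$|F^\theta_x(q)-\beta|+\tfrac32|F^0(q)-\beta|\ge\alpha\beta h .$$
Summing the two-point bounds over the cells gives
$$\bar R\gtrsim\varepsilon_n^2.\tag{A.10}$$
This proves the theorem if $p=2$ or $\delta\ge\varepsilon_n$.

**Hiding bumps in random cells.** Let $K=2^k$, let $1\le b\le K/2$ be an integer, and let $0<h\le1/2$. We claim that
$$bh^p\le K^{1-\sigma p},\quad n\delta h\le\frac b{120}\quad\Longrightarrow\quad\bar R+\delta^2\gtrsim\min\Big(\frac Kn,\frac{bh^2}K\Big).\tag{A.11}$$

Draw distinct level-$k$ cells $A_1,\dots,A_b$ uniformly at random, and draw independent heights $h_1,\dots,h_b\sim\mathrm{Unif}[0,h]$. Put
$$\theta'=\sum_{i=1}^bh_i\mathbb I_{A_i},\qquad\theta=\theta'-h_1\mathbb I_{A_1}.$$
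Both satisfy (A.1). Because the heights are uniform, a partly raised bump has the same law as each of the others. Lemma 4 and exchangeability of the bumps therefore give
$$\mathbb P\{\mathfrak X(\mathcal D^{\theta'})\ne\mathfrak X(\mathcal D^\theta)\}\le nh\,\mathbb E\varphi(\theta',A_1)=\frac{nh}b\,\mathbb E\sum_{i=1}^b\varphi(\theta',A_i)\le\frac{12n\delta h}b\le0.1 .\tag{A.12}$$

Let $X^*$ be uniform on $A_1$. Given $\theta$, $\mathcal D^\theta$ and the seed, it is uniform outside $A_2\cup\dots\cup A_b$, so its density is at most $2$. Apply Lemma 3 conditionally on $\theta$, with $P=P_\theta$, $\mathcal D'=\mathcal D^{\theta'}$ and
$$v=\alpha\beta h/8,\qquad u=v/40,\qquad w=10nh/K.\tag{A.13}$$
The expected number of altered scores is at most $nh/K$, so $\mathbb P\{N^*>w\}\le0.1$. Also $F^\theta_{X^*}=F^0$. Averaging over $\theta$ gives
$$\mathbb P\{F^0(\hat q'(X^*))>\beta+v\}\le0.3+C\big(\sqrt{\bar R}+\delta\big)\big(\sqrt{n/K}+1/h\big).$$

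If the last term exceeds $0.1$, then $\bar R+\delta^2\gtrsim\min(K/n,h^2)$, and (A.11) holds. Otherwise, since $\mathbb P\{h_1\ge h/2\}=1/2$, both hypotheses of (A.2) hold for $\theta'$ at $X^*$ with probability at least $0.1$. Exchangeability of the bumps now gives
$$\bar R\ge\mathbb E\sum_{i=1}^b\int_{A_i}\{F^{\theta'}_x(\hat q'(x))-\beta\}^2dx=\frac bK\,\mathbb E\{F^{\theta'}_{X^*}(\hat q'(X^*))-\beta\}^2\gtrsim\frac{bh^2}K .$$
This proves (A.11).

**Choice of parameters.** Let $p<2$ and $\delta\le\varepsilon_n$. Let $K$ be the largest power of two not exceeding $n\rho(\delta)$, and set
$$h_*=(K^{1+\sigma p}/n)^{1/(2-p)},\qquad b_*=K^{1-\sigma p}h_*^{-p},$$
so that $b_*h_*^2/K=K/n$. Substitution gives the following implications.

* From $K^{1+\sigma p}\le n$ we get $h_*\le1$.
* From $K^{2\sigma+2-2/p}\le n$ we get $b_*\ge1$.
* From $K^{2\sigma+1}\gtrsim n$ we get $b_*\lesssim K$.
* From $K^a\le n^{2p-1}\delta^{p-2}$ we get $n\delta h_*\le b_*$.

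The first two premises hold because $K\le n\rho_{\rm fix}$. The third holds because $\rho(\delta)\ge\varepsilon_n^2$, and the fourth because $K\le n\rho_\delta$.

Thus (A.11) applies with $b=\min(\lfloor b_*\rfloor,K/2)\asymp b_*$ and $h=ch_*$, for a small constant $c$. It gives $\bar R+\delta^2\gtrsim\rho(\delta)$. By (A.10), $\delta^2\le\varepsilon_n^2\lesssim\bar R$, and the theorem follows. ∎

**Proof of Remark 3.** Under the stronger requirement, each altered score changes the partition with probability at most $2\delta$. The bound in (A.12) becomes $2n\delta h/K$, so the second condition in (A.11) can be replaced by $n\delta h\le K/20$. For $\sigma=p=1$ and $\delta\le n^{-1/3}$, take the largest power of two $K\le\min(\sqrt n,1/\delta)$, and choose $h=cK^2/n$ and $b$ as above. This gives $\bar R\gtrsim K/n$. For larger $\delta$, use (A.10). ∎

### A.6 Proof of Theorem 3.3

(i) Apply Lemma 5 with the smallest $k\ge k_0$ such that $2^k\ge\Lambda^2n\rho_{\delta_0}$. This gives
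$$R(P)\lesssim\rho_\delta+\delta^2+(n\delta)^{-2}.$$
By (A.9), we may also use this bound with the parameters $(\gamma/2,2)$, for which the first term equals $\rho_{\rm fix}$. Take the smaller of the two bounds.

(ii) Put $\psi=\sqrt{R(P_0)}+\delta$, so that $n\psi^2\le2(1+nR(P_0))$. Let $K$ be the smallest power of two exceeding $C_2(1+nR(P_0))$, and let $h=c\min\{K^{-\sigma},(n\delta)^{-1}\}$. Here $C_2$ is a large constant and $c$ is a small one. Define $u,v,w$ by (A.13).

Declare each of the $K$ cells active, independently, with probability $\pi=u/(10h)=\alpha\beta/3200$. Let $\theta$ equal $h$ on the active cells and $0$ elsewhere, so that (A.1) holds. Draw $X^*$ uniformly and condition on its cell being active. Then $X^*$ remains uniform, and the other cells remain independently active with probability $\pi$.

We apply Lemma 3 with $P=P_0$ and $\mathcal D'=\mathcal D^\theta$. By Lemma 4, the partitions of $\mathcal D^0$ and $\mathcal D^\theta$ differ with probability at most $12n\delta h$. The expected number of altered scores in the cell of $X^*$ is at most $nh/K$. Given $\mathcal D^0$, the seed and $X^*$, the expected number of other altered scores in its group is at most $\pi hN$. Two applications of Markov's inequality give $\mathbb P\{N^*>w+u(N+1)\}\le0.2$. Hence
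$$\mathbb P\{F^0(\hat q'(X^*))>\beta+v\}\le0.3+12n\delta h+C\psi\sqrt{n/K}+C\psi/h\le0.4+C\psi/h,$$
by the choice of $C_2$ and $c$.

If $C\psi/h\le0.1$, then (A.2) gives $\bar R\ge\frac\pi2(\alpha\beta h/4)^2\gtrsim h^2$. Otherwise,
$$h^2\lesssim\psi^2\lesssim R(P_0)+1/n\lesssim\bar R,$$
by (A.10) and because $P_0\in\mathcal P(\sigma,p)$. In both cases $\bar R\gtrsim h^2$, which is the assertion. ∎
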